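# Treedepth characterizes when conditional deep inverse Rosenblatt transports for analytic likelihoods scale uniformly over the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional deep inverse Rosenblatt transport (DIRT) is a composition of triangular maps built from tensor trains (TT). It is prepared offline and then samples the posterior of newly observed data. We determine which dependence structures admit such maps of polynomial size that are accurate for every data set. We consider $n$ bounded parameters and conditionally independent observations, with log-likelihood and log-prior terms that are analytic in the parameters and have total magnitude at most $\beta$. If the interaction graph of the parameters has treedepth $h$, then $\varepsilon^{-1}(n+\log(\beta/\varepsilon))^{C^h}$ layers of TT rank two approximate all posteriors within total variation distance $\varepsilon$. The number of observations and the noise level enter the depth only through $\log\beta$, and no unimodality or identifiability is assumed. Conversely, consider layers that share one variable ordering and have piecewise polynomial parameter cores on uniform meshes. A path in the interaction graph then forces a worst-case size exponential in its length, whatever the ranks. In this architecture, polynomial size is therefore achievable exactly for graph classes of bounded treedepth. The results concern approximation power, and do not analyze training by tempering.

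## 1. Introduction

Bayesian inference describes a parameter $\Theta$, given data $Y=y$, through the posterior density $\pi(\theta|y)$. When many data sets must be processed, it is attractive to do the expensive work once, before any of them arrives.

Cui, Dolgov and Zahm [1] proposed such an **offline-online** method. Following [2], they compose triangular maps, each of which is the inverse Rosenblatt transport of a squared TT. The data precede the parameters in the variable ordering, so that fixing $y$ gives a sampler with an explicit density $p(\theta|y)$. The method is intended for many observations, many parameters and concentrated posteriors.

Its analysis leaves the size of the map undetermined. Proposition 3 of [1] assumes that every layer reaches a prescribed accuracy, without bounding the ranks or bases needed to do so. The posterior error is controlled with high probability over model-generated data, which need not cover outliers or data from a misspecified model.

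We ask when a map of polynomial size can be accurate for **all data at once**. For analytic models with conditionally independent observations, the answer is given by the graph that records which parameters occur together in a term of the log-posterior.

- If the paths in this graph have bounded length, TT rank two and eight basis functions per parameter suffice. The depth is polynomial in the parameter dimension, and polylogarithmic in the number of observations and in the inverse noise level (Theorem 1).
- If the graph contains a path with $d$ vertices, some model over it requires size exponential in $d$. This holds for every ordering of the parameters and for unlimited ranks, when the parameter cores are piecewise polynomial on uniform meshes (Theorem 2).

Bounded path length is equivalent to bounded **treedepth**. The positive result covers all analytic forward maps with a fixed number of parameters. It also covers hierarchical models with any number of groups, provided that the numbers of levels and of parameters per group are bounded. The negative result already applies to Markov chains, and uses no complexity-theoretic assumption.

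The construction has two parts. We first show that integrating out a variable preserves approximability by small rational formulas, even if the integrand is exponentially concentrated at locations that depend on the data. We then show that rank-two layers can evaluate such formulas while acting on a single coordinate.

We mention the closest earlier work. TT ranks of Gaussian densities are bounded in [4]. Exponential convergence of transports for analytic densities is proved in [5, 6], with constants that depend on the density, and noise-robust methods based on the Laplace approximation are analyzed in [7]. Layered polynomial transports are developed in [3], and compositional TT approximation of functions in [8]. We know of no earlier published bound that is simultaneously uniform in the data, polynomial in the parameter dimension and polylogarithmic in the concentration, without assumptions on the shape of the posterior.

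Several tools come from other fields. Evaluating formulas by composing simple maps goes back to Barrington [9] and Ben-Or and Cleve [10], and our squaring step adapts an idea of [11]. The treatment of symmetric functions of roots is that of Andrews and Wigderson [12]; see [13] for related work on root finding at fixed degree. The rational step function is a variant of Newman's [14]. Treedepth plays a comparable role in integer programming [17]. The variation of the logarithmic derivative is a classical measure of distortion, used for one-dimensional flows in [18].

Section 2 gives the setting and the theorems. Section 3 orders and eliminates the variables. Section 4 constructs the layers. Section 5 proves the lower bound. The Appendix contains the remaining proofs, arranged by section.

## 2. From the likelihood to the conditional transport

Let $I=[-1,1]$. Parameter densities are taken with respect to the uniform probability measure $\mu$ on $I$ or $I^n$. We write $\mathcal D_{\rm TV}(p,q)=\int(q-p)_+\,d\mu$. This distance bounds the squared Hellinger distance used in [1].

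### 2.1. Analytic models and interaction graphs

Let $H$ be a graph on $\{1,\dots,n\}$, and fix $\varrho\in(0,1]$ and $\beta\ge3$. A **$\beta$-model over $H$** has data $y=(y_1,\dots,y_m)\in\mathcal Y_1\times\dots\times\mathcal Y_m$ and posterior

$$
\pi(\theta|y)\propto\exp\Big(-\sum_{i=1}^m\sum_e\Phi_{i,e}(y_i,\theta_e)\Big),\qquad\theta\in I^n, \tag{1}
$$

where $e$ ranges over the nonempty cliques of $H$. Each $\Phi_{i,e}(y_i,\cdot)$ is real on $I^e$ and holomorphic on the product of the complex $\varrho$-neighborhoods of $I$. We require

$$
\sum_{i,e}\sup|\Phi_{i,e}|\le\beta,
$$

with suprema over these neighborhoods and over $y_i\in\mathcal Y_i$. Terms of the log-prior are absorbed in (1).

For example, $m$ bounded analytic measurements with Gaussian noise of variance $\sigma^2\le1$ and a bounded data range give $\beta=O(m/\sigma^2)$.

The **treedepth** of $H$ is the least $h$ for which the vertices can be arranged in a rooted forest with $h$ levels, such that every edge joins a vertex to one of its ancestors. If the longest path of $H$ has $d$ vertices, then

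$$
\log_2(d+1)\le h\le d, \tag{2}
$$

and a path with $2^h-1$ vertices has treedepth $h$ [16, Chapter 6].

### 2.2. Layered conditional transports

Fix a product reference measure $\rho_Y\otimes\mu$ and an ordering in which the data precede the parameters. A **layer** is specified by a TT $g_\ell(y,\theta)$ of unit $L^2$ norm, called its amplitude. We denote by $\mathcal F_\ell$ the Rosenblatt transport from $g_\ell^2\,\rho_Y\otimes\mu$ to the reference. A conditional DIRT of depth $L$ is the inverse of $\mathcal F=\mathcal F_L\circ\dots\circ\mathcal F_1$. Its conditional density is

$$
p(\theta|y)=\prod_{k=1}^n\partial_{\theta_k}\mathcal F^{(k)}(y,\theta_{1:k}), \tag{3}
$$

where $\mathcal F^{(k)}$ is the component for $\theta_k$. As in [1], all layers share the ordering.

We say that the DIRT has **basis size** $N$ if the entries of each parameter core are piecewise polynomials of degree at most $a$ on $J$ equal cells, with $J(a+1)\le N$. Discontinuities between cells are allowed.

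### 2.3. Size of the conditional transport

**Theorem 1.** *There is a constant $C=C(\varrho)$ with the following property. Consider a $\beta$-model over a graph of treedepth $h$, with any number of observations, and let $0<\varepsilon\le1/2$. For a suitable ordering of the parameters, there is a conditional DIRT with*

$$
\sup_y\mathcal D_{\rm TV}\big(\pi(\cdot|y),p(\cdot|y)\big)\le\varepsilon,\qquad L\le\varepsilon^{-1}\big(n+\log(\beta/\varepsilon)\big)^{C^h}.
$$

*Every layer has TT ranks at most two and satisfies $1/2\le g_\ell^2\le2$. The parameter cores are piecewise linear on four equal cells. Each nonconstant data core is a plane rotation, or one row of it, whose angle is a linear combination of values of the $\Phi_{i,e}(y_i,\cdot)$ at fixed nodes.*

For Gaussian noise, these angles are quadratic polynomials in $y_i$ whose coefficients are computed offline. The online phase then needs no forward solves.

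**Theorem 2.** *Let $H$ contain a path with $d\ge2$ vertices, and let $D\ge2$ be an integer. There is a $\beta$-model over $H$, with $m=1$ and $\log\beta=O(D+d\log D)$, with the following property. Every conditional DIRT of depth $L$ and basis size $N$ that achieves $\sup_y\mathcal D_{\rm TV}(\pi(\cdot|y),p(\cdot|y))\le1/2$ satisfies*

$$
LN\ge\tfrac14D^{(d-1)/4}.
$$

*The parameter ordering, the TT ranks and the data cores are unrestricted.*

**Corollary 3.** *For any class $\mathcal H$ of graphs, the following are equivalent.*

1. *The graphs in $\mathcal H$ have bounded treedepth.*
2. *There is an exponent $a$ such that, for all $\beta\ge3$ and $\varepsilon\le1/2$, every $\beta$-model over a graph in $\mathcal H$ has a conditional DIRT with total variation error at most $\varepsilon$ for all data, and with depth, ranks and basis size at most $((n+\log\beta)/\varepsilon)^a$.*

*Proof.* Theorem 1 shows that the first statement implies the second. If the treedepth is unbounded, then by (2) some $H\in\mathcal H$ has a path with $d>4a+1$ vertices. Fix this $H$ and let $D\to\infty$ in Theorem 2. Then $n+\log\beta=O(D)$, while $LN$ grows faster than $D^a$. Since $a$ is arbitrary, the second statement fails. ∎

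Taking $D=2$ and a path with $2^h-1$ vertices shows that a doubly exponential dependence on $h$, as in Theorem 1, is unavoidable.

## 3. Variable ordering and elimination

### 3.1. Rational formulas

A **formula** is a binary tree with gates $+$ and $\times$, whose leaves are variables or real constants of modulus at most two. Its size is the number of leaves. A formula of size $M$ has degree at most $M$, and is bounded by $2^M$ at complex arguments of modulus at most two. A function on a cube $I^s$ is **$M$-rational** if it equals $A/B$, where $A,B$ are formulas of size at most $M$ and $B\ge1$ on the cube.

We use the following conventions, relative to a size parameter $M\ge2$.

- A quantity is **moderate** if it is at most $M^C$, with $C$ independent of $M$ and of the instance. We write $2^{\pm\rm mod}$ for bounds with a moderate exponent.
- A function is **tame** if, for every constant $c$, it is uniformly within $2^{-M^c}$ of an $M^C$-rational function. Here $C$ depends on $c$, but again not on $M$ or the instance.

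Tame functions are bounded by $2^{\rm mod}$. For a list of tame functions, the constants are understood to be uniform over the list. Each closure property below will be nested only a bounded number of times. We write $\operatorname{clip}(t)=\min(1,t_+)$.

**Lemma 4.** *The following operations preserve tameness:*

1. *sums and products of moderately many functions, division by a function bounded below by $2^{-\rm mod}$, and substitution of $I$-valued functions;*
2. *$|f|$, $\log f$ when $f\ge2^{-\rm mod}$, and $e^{-f}$ when $-f$ has a moderate upper bound;*
3. *taking the $k$-th smallest of moderately many functions.*

**Proposition 5.** *If $f(x,t)$ is tame, then so is $\int_If(x,t)\,d\mu(t)$.*

The proofs are given in Appendix A. In Proposition 5, the integrand may have peaks of width $2^{-M}$ that move with $x$. The proof constructs quadrature nodes that follow these peaks and are themselves tame.

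### 3.2. Conditional quantiles

We need an elementary comparison of densities $p,q$ on $I$. Suppose that $I$ is partitioned into intervals, each of $q$-mass $\tau$ and of $p$-mass at least $(1-a)\tau$. Let $o_j$ be the oscillation of $\log(p/q)$ inside the $j$-th interval. On that interval, $p/q\ge(1-a)e^{-o_j}\ge1-a-o_j$. Therefore

$$
\mathcal D_{\rm TV}(p,q)\le a+\tau\sum_jo_j. \tag{4}
$$

**Proposition 6.** *Let $r(x,t)$ be $M$-rational and $2^{-M}\le\gamma\le1/2$.*

1. *The function $U(x)=-\log\int e^{-r(x,t)}d\mu(t)$ is tame.*
2. *There are an integer $J\le M^C/\gamma$ and increasing piecewise linear bijections $\mathsf F_x$ of $I$, whose knots are mapped to $u_j=-1+2j/J$, such that*
$$\mathcal D_{\rm TV}\big(\mathsf F_x',e^{U(x)-r(x,\cdot)}\big)\le2\gamma\quad\text{for all }x.$$
*The logarithms of the slopes $s_0(x),\dots,s_{J-1}(x)$ are tame and have moderate modulus.*

*Proof.* Choose $R=2^{\rm mod}\ge1$ bounding $|r|$ and $|\partial_tr|$, and put

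$$
v(x,u)=\int(u-r(x,t))_+\,d\mu(t),\qquad c(x)=-R+\int_{-R}^R\operatorname{clip}\big(1-4Rv(x,u)\big)\,du .
$$

Both functions are tame, after rescaling $u$. We have $v=0$ for $u\le\min_tr$, and $v\ge1/(4R)$ for $u\ge\min_tr+1$. Hence $\min_tr\le c\le\min_tr+1$.

It follows that $e^{c-r}$ is tame. Its integral $Z$ is tame and at least $1/(2eR)$. Thus $U=c-\log Z$ is tame.

The density $q=(1-\gamma)e^{c-r}/Z+\gamma$ is tame and lies between $\gamma$ and $2^{\rm mod}$. An affine substitution in Proposition 5 shows that $Q(x,t)=-1+\int_{-1}^tq(x,t')\,dt'$ is tame. Its quantiles are

$$
t_j(x)=-1+\int_I\mathbf 1\{Q(x,t)\le u_j\}\,dt .
$$

Replacing the indicator by $\operatorname{clip}((u_j-Q)/\delta)$ changes this integral by at most $\delta/\gamma$, so $t_j$ is tame.

Let $\mathsf F_x$ interpolate the points $(t_j,u_j)$. Its slopes lie between $\gamma$ and $2^{\rm mod}$, and $t_{j+1}-t_j\ge2^{-\rm mod}$. Lemma 4 gives the assertion on the slopes.

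Finally, $r(x,\cdot)$ has at most $2M+1$ intervals of monotonicity. The total variation of $\log q(x,\cdot)$ therefore has a moderate bound $V\ge1$. Taking $J=\lceil V/\gamma\rceil$ and applying (4) with $a=0$ gives $\mathcal D_{\rm TV}(\mathsf F_x',q)\le\gamma$. The uniform component of $q$ contributes at most another $\gamma$. ∎

### 3.3. Elimination along the forest

Consider the model of Theorem 1 and set $\Lambda=n+\log(\beta/\varepsilon)$. Choose a forest with $h$ levels and number the parameters so that **ancestors come first**. Let $A(k)$ consist of $k$ and its ancestors. Every clique lies in $A(k)$, where $k$ is its deepest vertex. We can therefore group the potential in (1) as $\sum_k\Psi_k(y,\theta_{A(k)})$.

Interpolate $\Psi_k(y,\cdot)$ on a tensor Chebyshev grid $\{\theta^\nu\}$ of degree $D$. The univariate estimate [19, Theorem 8.2], applied one coordinate at a time, bounds the error by

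$$
4h(D+1)^{h-1}\beta\varrho^{-1}(1+\varrho)^{-D}.
$$

This is at most $\varepsilon/n$ for $D=\lceil C(\varrho)\Lambda^2\rceil$. Replacing all $\Psi_k$ by their interpolants changes each posterior by at most $2\varepsilon$ in total variation. The data now enter only through the statistics

$$
x_{k,\nu}(y)=\Psi_k(y,\theta^\nu)/\beta\in I, \tag{5}
$$

each of which is a sum of functions of single observations. The interpolants $\widetilde\Psi_k(x,\theta)$ are formulas of size at most $M_0=\Lambda^{C(\varrho)h}$. We enlarge the constant so that $n2^{-M_0}\le\varepsilon/n$.

Starting at the leaves, define

$$
W_k=\widetilde\Psi_k+\sum_{j\text{ child of }k}U_j,\qquad U_k=-\log\int e^{-W_k}\,d\mu(\theta_k).
$$

The interpolated posterior equals $\prod_ke^{U_k-W_k}$. Its $k$-th factor is the conditional density of $\theta_k$ given the preceding variables.

The operation $W\mapsto-\log\int e^{-W}d\mu$ is 1-Lipschitz in the supremum norm. At each vertex, we may therefore replace $U_k$ by the rational approximation from Proposition 6(1), at an additional error of at most $2^{-M_0}$. Each level of the forest raises the formula size to a fixed power. We obtain $M$-rational functions $r_k$ with

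$$
|r_k-W_k|\le n2^{-M_0}\le\varepsilon/n,\qquad M=\Lambda^{C^h}\ge M_0. \tag{6}
$$

Apply Proposition 6(2) to each $r_k$ with $\gamma=\varepsilon/n$. This gives piecewise linear maps $\mathsf F_k$ of $\theta_k$, whose inputs are the statistics (5) and the ancestors of $\theta_k$. The total variation distance between two joint laws is at most the sum of the uniform distances between their successive conditionals. Consequently,

$$
\sup_y\mathcal D_{\rm TV}\Big(\pi(\cdot|y),\prod_k\partial_{\theta_k}\mathsf F_k\Big)\le6\varepsilon. \tag{7}
$$

It remains to implement the maps $\mathsf F_k$ by layers.

## 4. Deep inverse Rosenblatt transports of rank two

### 4.1. Three types of layers

Fix a coordinate $t=\theta_k$ and the mesh $-1,-\frac12,0,\frac12,1$. An amplitude $g(t)$ acts by $t\mapsto-1+\int_{-1}^tg^2$. We use the following actions on $[-\frac12,\frac12]$.

**(a) Linear layers.** These are $t\mapsto b+\lambda_-\min(t,0)+\lambda_+\max(t,0)$, with $|b|\le\frac1{16}$ and $\lambda_\pm\in[\frac78,\frac87]$.

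**(b) Cubic layers.** These are

$$
\chi_\pm(t)=\int_0^t(1\pm s/8)^2ds=t\pm\frac{t^2}8+\frac{t^3}{192},
$$

and the map $\chi_0$ that equals $t$ for $t\le0$ and $\chi_+(t)$ for $t\ge0$.

In both cases, constant amplitudes on the two outer cells extend the action to a bijection of $I$. These layers have rank one, and $g^2\in[\frac12,2]$.

**(c) Reading layers.** Let $\psi$ equal $\sqrt2$ on the first cell, $-\sqrt2$ on the last, and zero elsewhere. The amplitude $\cos\varphi+\psi(t)\sin\varphi$ has unit norm for every $\varphi$. On $[-\frac12,\frac12]$, it acts by

$$
t\mapsto t\cos^2\varphi+\sqrt2\sin\varphi\cos\varphi. \tag{8}
$$

The layer **reads** an input $x_j$ if $\varphi=\pm\eta\tilde x_j$, where $\eta>0$ is small, $\tilde x_j$ does not depend on $t$, and $|\tilde x_j-x_j|\le\eta$.

A statistic (5) can be read exactly. Its angle has the form $\varphi=\sum_i\varphi_i(y_i)$, so a product of plane rotations produces $(\cos\varphi,\sin\varphi)$. The TT ranks are at most two. The data marginal of the layer is $\rho_Y$, so the data are not moved.

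To read an earlier parameter $\theta_j$, we normalize the rank-two amplitude $1\pm\eta\theta_j\psi(t)$. It acts on $t$ by (8) with $\varphi=\pm\arctan(\eta\theta_j)$. It also moves $\theta_j$ by $O(\eta^2)$, which is why we permit inexact readings.

### 4.2. Evaluating formulas by composition

A **program** is a composition of instructions of three kinds:

- fixed continuous increasing piecewise linear maps of $\mathbb R$, with moderately many knots and slopes between $2^{-\rm mod}$ and $2^{\rm mod}$;
- the cubic maps (b);
- the readings (8).

The last two kinds may only be applied to arguments in $[-\frac12,\frac12]$. Below, $K$ is moderate and $\eta=2^{-K'}$, where $K'$ is any sufficiently large moderate number. The number of readings will not depend on $\eta$.

**Lemma 7.** *If $f$ is tame, a program of moderate length approximates $t\mapsto t+f(x)$ within $2^{-K}$, for all $x$ and all $|t|\le2^K$.*

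*Proof.* Approximate $f$ by $A/B$. By Brent's balancing theorem [15], $A$ and $B$ have formulas of depth $O(\log M)$, using only their original constants and $0,\pm1$.

To remove the division, note that on $[2^{j-1},2^{j+1}]$ a truncation of

$$
\frac1B=2^{-j-1}\sum_{i\ge0}(1-2^{-j-1}B)^i
$$

converges geometrically. Combine these truncations by a piecewise linear partition of unity on the range of $B$. Thus $f$ is approximated by a tree of depth $O(\log M)$ with gates $+$, $\times$ and $(\cdot)_+$. Its node values are bounded by $2^{\rm mod}$. Increase $K$ so that $2^K$ bounds twice their moduli.

We construct translations by each node value, with either sign, by induction. Conjugation by a dilation then also gives translations by constant multiples of that value. Constants are immediate, and sums are obtained by composition. In the other cases, we first treat the inner translations as exact, and put $\delta=2^{-10K}$.

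*Inputs.* Multiply $t$ by $\sqrt2\eta$, apply (8), and divide by $\sqrt2\eta$. The result is $t\pm x_j+O(\eta2^K)$.

*Squares.* Multiply $t$ by $\delta^2/8$, add $\delta f$, apply $\chi_\pm$, subtract $\delta f$, and multiply by $8/\delta^2$. The cubic is applied to an admissible argument, and the result is

$$
t\pm(f+\delta t/8)^2+\frac\delta{24}(f+\delta t/8)^3=t\pm f^2+O(\delta2^{3K}).
$$

Products follow from $4fg=(f+g)^2-(f-g)^2$.

*Positive parts.* Let $\kappa(w)=\min(w,0)+\frac12\max(w,0)$ and consider

$$
t\mapsto\delta^{-1}\Big(\kappa^{-1}\big(\kappa(\delta t+f)\pm\delta f\big)-f\Big).
$$

If $|f|\ge2\delta2^K$, this equals $t\pm(f+f_+)$. Otherwise it is within $2|f|$ of $t$. A further translation by $\mp f$ gives $t\pm f_+ +O(\delta2^K)$.

Each gate uses a bounded number of inner translations, and amplifies their errors by at most $2^{O(K)}$. It suffices to implement them with $K$ replaced by a constant multiple of $K$. As the depth is $O(\log M)$, the length and all exponents remain moderate. ∎

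Write $\kappa_\lambda(t)=\min(t,0)+\lambda\max(t,0)$.

**Lemma 8.** *If $\log\lambda(x)$ is tame and has moderate modulus, a program of moderate length approximates $\kappa_{\lambda(x)}(t)$ within $2^{-K}$, for all $x$ and all $|t|\le2^K$.*

*Proof.* First suppose that $\lambda=(1+a/8)^2$, where $a(x)\in[\frac18,\frac14]$ is tame. Put $\delta=2^{-10K}$. Let $E(t)$ equal $\delta t-\frac38$ for $t\le0$ and $\delta t$ for $t\ge\delta$, and interpolate linearly between these ranges.

Apply $E$, add $a$, apply $\chi_0$, and subtract $a$. With $b=\chi_+(a)-a\in[0,\frac1{100}]$, the result is

$$
\delta t-\tfrac38\quad(t\le0),\qquad b+\lambda\delta t+O(\delta^24^K)\quad(t\ge\delta).
$$

Next translate by $-\delta^2b$, conjugated by the piecewise linear map that fixes $-\frac14$ and has slope $1$ to its left and $\delta^2$ to its right. This subtracts $b$ from the second expression and changes the first by $O(\delta^2)$.

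Finally apply $E^{-1}$, which is $\delta^{-1}$-Lipschitz. We obtain $\kappa_\lambda(t)+O(\delta4^K)$ for $t\notin(0,\delta)$. All instructions are increasing, so admissibility and the error bound extend to $(0,\delta)$. The three translations are supplied by Lemma 7, with accuracy $\delta^4$.

In general, take a sufficiently large moderate integer $R$ and define $a$ by $1+a/8=\frac{131}{128}\lambda^{1/(2R)}$. Then $a$ is tame and lies in $[\frac18,\frac14]$. Following the preceding program by the fixed map $\kappa_{(128/131)^2}$ implements $\kappa_{\lambda^{1/R}}$. Repeat this $R$ times, with a moderately larger $K$ to absorb the growth of the range and of the errors. ∎

The fixed instructions can be implemented exactly on the given mesh.

**Lemma 9.** *Let $B\ge1$, and let $E$ be a continuous increasing piecewise linear map with at most $B$ knots and slopes in $[2^{-B},2^B]$. A composition of $O(B^2)$ linear layers agrees with $E$ wherever $|t|,|E(t)|\le1-2^{-B}$.*

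The proof is given in Appendix B.

**Proposition 10.** *The maps $\mathsf F_x$ of Proposition 6 can be approximated within $2^{-K}$, uniformly in $x$ and on $I$, by a composition of at most $JM^C$ layers of types (a)–(c).*

*Proof.* Put $s_{-1}=1$ and

$$
\mathsf K_j(t)=u_j+\kappa_{s_j/s_{j-1}}(t-u_j).
$$

Changing the slope at one knot after another gives

$$
\mathsf F_x=\mathsf K_{J-1}\circ\dots\circ\mathsf K_0. \tag{9}
$$

The slopes of any consecutive part of this composition are ratios of the $s_j$. Its intermediate values and Lipschitz constants are therefore at most $2^{\rm mod}$. Also $J\le2^{\rm mod}$. Hence we may implement each factor by Lemma 8 with a moderate accuracy exponent.

Every one of these programs contains a cubic instruction. Each maximal run of fixed instructions thus has moderate length, and can be replaced using Lemma 9 with a moderate $B$.

We check the range condition in that lemma. The arguments and values of cubic and reading instructions lie in $[-\frac34,\frac34]$. At the two ends of the program, the condition holds for initial points at distance at least $2^{-\rm mod}$ from $\pm1$, since $\mathsf F_x'\ge\gamma$. The layers are increasing bijections of $I$ and $\mathsf F_x'\le2^{\rm mod}$, so monotonicity covers the remaining initial points. ∎

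### 4.3. Proof of Theorem 1

Take $M$ as in (6), larger than a suitable absolute constant, and put $\delta=2^{-M^2}$. Apply Proposition 10 with accuracy $\delta/2$ to $\mathsf F_n,\mathsf F_{n-1},\dots,\mathsf F_1$, and compose the layers in this order. Since $J\le M^Cn/\varepsilon$ and $n\le M$, the total depth satisfies $L\le M^{C'}/\varepsilon$.

When $\theta_k$ is processed, it and its ancestors have been moved only by readings, each by $O(\eta^2)$. The number of readings is independent of $\eta$. We can therefore choose one $\eta=2^{-\rm mod}$ for which all readings are valid and all accumulated displacements are at most $\eta$. Decreasing $\eta$ to compensate for the slopes of $\mathsf F_k$, we obtain

$$
|\mathcal F^{(k)}-\mathsf F_k|\le\delta\qquad\text{for all }k,y,\theta.
$$

We now pass from maps to densities. Fix the variables preceding $\theta_k$. Then $\mathcal F^{(k)}$ is a composition of $L$ increasing maps of $\theta_k$. The logarithm of the derivative of each has total variation $O(1)$. Total variation is invariant under increasing changes of variable, so the chain rule gives

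$$
\operatorname{Var}_I\big(\log\partial_{\theta_k}\mathcal F^{(k)}\big)=O(L),
$$

where $\operatorname{Var}_I$ denotes the total variation of a function on $I$.

Subdivide the linear pieces of $\mathsf F_k$ into intervals of equal mass $\tau\in[\sqrt\delta,2\sqrt\delta]$ under $\partial_{\theta_k}\mathsf F_k$. Each has mass at least $\tau-\delta$ under $\partial_{\theta_k}\mathcal F^{(k)}$. By (4), the distance between these two conditional densities is $O(L\sqrt\delta)$, which is at most $\varepsilon/n$.

Together with (3) and (7), this bounds the posterior error by $7\varepsilon$ for every $y$. Replacing $\varepsilon$ by $\varepsilon/7$ and enlarging $C(\varrho)$ proves the theorem. ∎

**Remark (Scope of the construction).** The partial compositions define bridging densities whose pullbacks have square roots of TT rank at most two. These are not tempered densities, and we do not claim that tempering would find them. The construction uses exponentially small constants and has a large exponent. It approximates the posteriors but not the evidence. For a PDE model with a complete interaction graph we have $h=n$, so parameter reduction as in [1] remains relevant.

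## 5. Limits of online inference

### 5.1. Proof of Theorem 2

**The model.** Label the path $\theta_1,\dots,\theta_d$, put $f(t)=2\cos(\pi Dt)$, and define

$$
G(\theta)=\big(\theta_2-f(\theta_1),\dots,\theta_d-f(\theta_{d-1}),\theta_d\big).
$$

The prior is uniform. The observation consists of a fair coin, which selects one of the two labelings of the path, and a measurement $z$ of the corresponding $G(\theta)$ with Gaussian noise of variance $\tau^3/2$. Here

$$
w=(7D)^{-d},\qquad\tau=w^4 .
$$

With data range $z\in I^d$, this is a model over $H$ with $\log\beta=O(D+d\log D)$.

Fix a DIRT, and let $\theta_k$ be the first path variable in its ordering. Choose the coin so that $d-k\ge(d-1)/2$, and take $z=0$. Under this posterior, $\theta_k$ is independent of the parameters that precede it.

**The posterior has many modes.** The set $I\cap f^{-1}(I)$ consists of $2D$ intervals. They are at distance at least $1/(3D)$ from $\pm1$, and at least $2/(3D)$ from each other. Each is mapped onto $I$, with $\sqrt3\pi D\le|f'|\le2\pi D$.

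Solving backwards from $\theta_d$ shows that $\{\|G\|_\infty\le\tau\}$ has $(2D)^{d-1}$ branches. Each is mapped bijectively onto $[-\tau,\tau]^d$, and the Jacobian determinants differ in modulus by a factor of at most $(2/\sqrt3)^{d-1}$.

The Lebesgue integral of $e^{-\|G\|^2/\tau^3}$ over these branches is at least $(\tau^{3/2}/\pi)^d$. Its integral over the complement is at most $2^de^{-1/\tau}$. The branches therefore carry posterior mass at least $9/10$.

On a branch, $\theta_k$ stays within $\tau$ of a center determined by the choices at indices $k,\dots,d-1$. There are $(2D)^{d-k}\le1/w$ centers. They are separated by at least $w$, because $f$ is $2\pi D$-Lipschitz. We call their $\tau$-neighborhoods **modes**. The branches belonging to one mode carry posterior mass at most

$$
(2/\sqrt3)^{d-1}(2D)^{-(d-k)}\le D^{-(d-1)/2}. \tag{10}
$$

**The DIRT has few modes.** Fix the data and the parameters preceding $\theta_k$. The conditional density of $t=\theta_k$ under the DIRT has the form

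$$
p(t)=\prod_{\ell=1}^Lq_\ell\big(\phi_\ell(t)\big),
$$

where the $\phi_\ell$ are increasing bijections of $I$ and the $q_\ell$ are conditional densities of the layers.

Each $q_\ell$ is a normalized integral of squares of piecewise polynomials of degree at most $a$ on $J$ equal cells. Expansion in Legendre polynomials gives $q_\ell\le J(a+1)^2\le N^2$. Moreover, $q_\ell$ has at most $2N$ monotone pieces and jumps in total. Define

$$
\tilde p(t)=\prod_{\ell=1}^L\max\big\{q_\ell(\phi_\ell(t)),N^{-2L}\big\}.
$$

If any factor is truncated, then $\tilde p\le1$. Thus

$$
p\le\tilde p\le\max(p,1),\qquad\operatorname{Var}_I(\log\tilde p)\le4NL(L+1)\log N. \tag{11}
$$

Call a mode heavy if its $p$-mass is at least $w/10$. Each heavy mode contains a point where $\tilde p\ge1/(10w^3)$. Each gap between modes has length at least $w/2$, and so contains a point where $\tilde p\le4/w$. The ratio of these two bounds exceeds $e$. By (11), the number of heavy modes is at most

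$$
1+4NL(L+1)\log N\le4L^2N^2 .
$$

Consider the event that $\theta_k$ belongs to a mode that is not heavy, given the preceding parameters. Its probability under the DIRT is at most $1/10$. By (10) and independence, its posterior probability is at least

$$
\tfrac9{10}-4L^2N^2D^{-(d-1)/2}.
$$

If the total variation distance is at most $1/2$, it follows that $4L^2N^2\ge\frac3{10}D^{(d-1)/2}$. This proves the theorem. ∎

### 5.2. The need for several layers

Depth is needed even at treedepth one. Observe each of $n$ means $\nu$ times with unit Gaussian noise, with a uniform prior and data in $I$. Put $w=(2\log(8n)/\nu)^{1/2}$ and suppose that $w\le1$.

The cube contains $\lfloor1/w\rfloor^n$ disjoint boxes of side $2w$. Each has posterior mass at least $3/4$ when the observations equal the coordinates of its center.

For a single layer with rank $r$ between data and parameters, all functions $g(y,\cdot)$ lie in the span of $r$ orthonormal functions $e_1,\dots,e_r$. The Cauchy–Schwarz inequality gives $p(\theta|y)\le\sum_ie_i(\theta)^2$ for every $y$. Integrating over the boxes shows that uniform error at most $1/2$ requires

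$$
r\ge\tfrac14\lfloor1/w\rfloor^n .
$$

For the same model and accuracy, Theorem 1 gives rank two and depth polynomial in $n+\log\nu$.

## Appendix A. Proofs of Section 3

We use two approximation facts. First, suppose that a function is holomorphic and bounded by $A$ within distance $l/4$ of an interval of length $l$. Then $\nu$-point Gauss quadrature on that interval has error at most $CAle^{-c\nu}$, with absolute constants [19, Theorem 19.3].

Second, for an even integer $R$, put

$$
P_0(w)=\prod_{l=-K}^K(2^l+w)^R,\qquad S(w)=\frac{P_0(w)}{P_0(w)+P_0(-w)}.
$$

Suppose that $2^{-K}\le|w|\le2^K$ and $\operatorname{Re}w\ge|w|/J$. Every ratio $|2^l-w|/|2^l+w|$ is at most one. For $|w|/2\le2^l\le|w|$, its square is at most $1-1/(2J)$. Since $|P_0(w)|\ge P_0(0)=1$, for $R\ge4J$ we obtain

$$
|S(w)-1|=|S(-w)|\le2e^{-R/(4J)},\qquad|P_0(w)+P_0(-w)|\ge\tfrac12. \tag{12}
$$

On the real line, $0\le S\le1$ and the denominator is at least two. Also $S(0)=\frac12$.

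### A.1. Proof of Lemma 4

Substitute fractions at the leaves of a formula, and use the product of the leaf denominators as the denominator at each node. The resulting numerator and denominator have polynomial size. An $M^C$-rational function is $2^{\rm mod}$-Lipschitz within distance $2^{-\rm mod}$ of its cube, where its denominator remains at least $1/2$. These observations prove the first assertion, after rescaling denominators.

The function $t(2S(t)-1)$ approximates $|t|$ on $[-2^K,2^K]$ within $2^{1-K}$ when $R$ is a large multiple of $K$. For the logarithm, apply Gauss quadrature to

$$
\log f=\int_0^1\frac{f-1}{1+u(f-1)}\,du
$$

on a mesh refined dyadically towards both endpoints. The pole is real and at distance at least $2^{-\rm mod}$ from $[0,1]$, so moderately many cells and nodes suffice. For $e^{-f}$, replace $f$ by $\min(f,K)$ and use a Taylor polynomial.

For the $k$-th smallest value $f_{(k)}$ of $f_1,\dots,f_J$, put $\xi(t)=\operatorname{clip}(t/\delta-1)$ and

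$$
w_j=\operatorname{clip}\Big(k-\sum_i\xi(f_j-f_i)\Big)\operatorname{clip}\Big(J-k+1-\sum_i\xi(f_i-f_j)\Big).
$$

We have $w_j=1$ if $f_j=f_{(k)}$, and $w_j=0$ if $|f_j-f_{(k)}|\ge2\delta$. Thus $\sum_jw_jf_j/\sum_jw_j$ is within $2\delta$ of $f_{(k)}$. It is tame for each $\delta=2^{-\rm mod}$. ∎

### A.2. Locating roots

In this subsection, formulas may have complex constants. Their coefficients with respect to one variable have formulas of moderate size, by interpolation at roots of unity.

For real variables, their real and imaginary parts have real formulas of moderate size. To see this, replace the imaginary unit by a new variable, and recover the value at $\mathrm i$ by interpolation at equispaced nodes of $I$. The interpolation weights are bounded by $2^{\rm mod}$.

**Lemma 11** (see [12]). *Let $P(x,z)$, $U(x,z)$ and $V(x,z)$ have formulas of moderate size, with $P$ monic in $z$. Denote its roots by $z_1,\dots,z_E$. Then $\sum_jU(x,z_j)/V(x,z_j)$ is a quotient of formulas of moderate size, with denominator $\prod_jV(x,z_j)$.*

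*Proof.* Write $P=z^E+a_1z^{E-1}+\dots+a_E$. The identity

$$
\log(1+a_1s+\dots+a_Es^E)=-\sum_{k\ge1}\frac{s^k}k\sum_jz_j^k
$$

gives power sums of moderate order by truncation and coefficient extraction. The sums $\sum_jV(x,z_j)^k$, for $k\le E$, are combinations of these with the coefficients of $V^k$.

Truncating the exponential in

$$
\prod_j\big(1-sV(x,z_j)\big)=\exp\Big(-\sum_{k\ge1}\frac{s^k}k\sum_jV(x,z_j)^k\Big)
$$

and extracting the coefficient of $s^E$ gives $\pm\prod_jV(x,z_j)$. Each of these boundedly many steps increases the size polynomially. The numerator is the coefficient of $u$ in $\prod_j(V+uU)(x,z_j)$, to which the same argument applies. ∎

**Lemma 12.** *Let $P(x,z)$ be a real formula of moderate size, monic of degree $E\ge2$ in $z$, and let $\delta=2^{-\rm mod}$. There is a list of moderately many tame functions with the following property. For every $x$ in the cube and every root $z$ of $P(x,\cdot)$, some member of the list has a value within $\delta$ of $\operatorname{Re}z$.*

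*Proof.* Put $\delta'=(\delta/2)^E/E$ and $P_a=P+a\delta'$ for $a=1,\dots,E$. At a root of $P$ we have $|P_a|\le(\delta/2)^E$, so $P_a$ has a root within $\delta/2$ of it.

The discriminant of $P_a$ is

$$
\pm E^E\prod_{\partial_zP(x,w)=0}\big(P(x,w)+a\delta'\big).
$$

Each of its $E-1$ factors can have modulus below $\delta'/2$ for at most one $a$. For every $x$, some $a$ therefore gives a discriminant of modulus at least $(\delta'/2)^{E-1}$. All roots are bounded by $2^{\rm mod}$, so the roots $z_j$ of this $P_a$ are separated by $2^{-\rm mod}$.

Next let $\omega_b=e^{\mathrm i\pi b/E^2}$ for $b=1,\dots,E^2$. For a given pair of roots, at most one $b$ puts $\omega_b(z_i-z_j)$ at an angle less than $\pi/(2E^2)$ from the imaginary axis. Hence some $b$ satisfies

$$
|\operatorname{Re}\omega_b(z_i-z_j)|\ge|z_i-z_j|/E^2\qquad\text{for all }i,j.
$$

Call such a pair $(a,b)$ good at $x$.

For every pair $(a,b)$ and every $k\le E$, define

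$$
\operatorname{rk}(z)=\sum_iS\big(\omega_b(z-z_i)\big),\qquad\hat z_k=\sum_jz_j\,l_k\big(\operatorname{rk}(z_j)\big),
$$

where the sums run over the roots of $P_a$, and the $l_k$ are the Lagrange polynomials for the nodes $\frac12,\frac32,\dots,E-\frac12$.

Suppose that $(a,b)$ is good, and order the roots by $\operatorname{Re}\omega_bz_j$. By (12), $\operatorname{rk}(z_j)$ is within $2Ee^{-R/(4E^2)}$ of $j-\frac12$. For a large moderate $R$, it follows that $|\hat z_k-z_k|\le\delta/4$.

Two applications of Lemma 11 write $\hat z_k=A/B$ with formulas of moderate size, where

$$
B=\prod_{i,j}\Big(P_0\big(\omega_b(z_j-z_i)\big)+P_0\big(\omega_b(z_i-z_j)\big)\Big)^{E-1}.
$$

For a good pair, (12) gives $|B|\ge2^{-E^3}$. Our list consists of the functions

$$
\frac{\operatorname{Re}(A\overline B)}{|B|^2+\zeta}
$$

for all $a,b,k$, with a sufficiently small $\zeta=2^{-\rm mod}$. They are tame on the whole cube. Wherever $(a,b)$ is good, they are within $\delta/4$ of $\operatorname{Re}\hat z_k$. ∎

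### A.3. Proof of Proposition 5

Fix the desired accuracy and approximate $f$ by $A/B$, with $B\ge1$. Choose a moderate $E$ with $2E>\deg B$, and a large $W=2^{\rm mod}$. The polynomial $P=t^{2E}+WB$ is monic in $t$, and $WA/P$ differs from $A/B$ by at most $|A|/W$. It suffices to integrate $WA/P$.

We have $P\ge1$ on the cube, and its roots are bounded by $2^{\rm mod}$. Every root is therefore at distance at least $\delta=2^{-\rm mod}$ from $I$. Let $a_j(x)$ be the list of Lemma 12 for this $\delta$.

As mesh points, take $\pm1$ and the projections onto $I$ of

$$
a_j(x)\pm2^l\delta,\qquad0\le l\le\lceil\log_2(2/\delta)\rceil .
$$

By Lemma 4, the sorted mesh points are tame.

For every $j$, a nondegenerate cell $\Delta$ has length at most $\max\{2\delta,\operatorname{dist}(a_j,\Delta)\}$. Given a root $z$, choose $a_j$ within $\delta$ of $\operatorname{Re}z$. Since $\operatorname{dist}(z,\Delta)\ge\delta$, we obtain

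$$
|\Delta|\le2\operatorname{dist}(z,\Delta).
$$

Points within $|\Delta|/4$ of the cell are thus at distance at least $\delta/2$ from all roots. There, $WA/P$ is holomorphic and bounded by $2^{\rm mod}$.

Gauss quadrature with moderately many nodes per cell now gives the desired accuracy, uniformly in $x$. Its nodes and weights are linear in the cell endpoints, so the quadrature sum is tame by Lemma 4. ∎

## Appendix B. Proof of Lemma 9

Let $E_-$ and $E_+$ be the linear layers that multiply $[-\frac12,\frac12]$ by $\frac78$ and $\frac87$. Their slopes on the outer cells are $\frac98$ and $\frac67$, respectively. For some $r=O(B)$, both $E_-^r$ and $E_+^{-r}$ therefore map $[-1+2^{-B},1-2^{-B}]$ into $[-\frac12,\frac12]$.

It suffices to implement $E_+^{-r}\circ E\circ E_-^{-r}$ on the relevant interval. Its arguments and values lie in $[-\frac12,\frac12]$. It has $O(B)$ knots, and slopes between $2^{-O(B)}$ and $2^{O(B)}$.

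As in (9), write this map as an affine map followed by $O(B)$ changes of slope. Split the dilation and each change of slope into $O(B)$ factors with ratios in $[\frac78,\frac87]$. Each change of slope is a map $\kappa_\lambda$ conjugated by a translation. All intermediate values and translations are bounded by $2^{O(B)}$.

First contract by $O(B)$ applications of $E_-$, so that all these values and translations become at most $\frac1{16}$. Every rescaled factor is then a linear layer. The same number of applications of $E_+$ undoes the contraction. The total number of layers is $O(B^2)$. ∎

## References

[1] T. Cui, S. Dolgov, O. Zahm, Scalable conditional deep inverse Rosenblatt transports using tensor trains and gradient-based dimension reduction, J. Comput. Phys. 485 (2023); arXiv:2106.04170.

[2] T. Cui, S. Dolgov, Deep composition of tensor-trains using squared inverse Rosenblatt transports, Found. Comput. Math. 22 (2022).

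[3] T. Cui, S. Dolgov, O. Zahm, Self-reinforced polynomial approximation methods for concentrated probability densities, arXiv:2303.02554.

[4] P. B. Rohrbach, S. Dolgov, L. Grasedyck, R. Scheichl, Rank bounds for approximating Gaussian densities in the tensor-train format, SIAM/ASA J. Uncertain. Quantif. 10 (2022).

[5] J. Zech, Y. Marzouk, Sparse approximation of triangular transports, Part I: the finite-dimensional case, Constr. Approx. 55 (2022).

[6] J. Westermann, J. Zech, Measure transport via polynomial density surrogates, arXiv:2311.04172.

[7] C. Schillings, B. Sprungk, P. Wacker, On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems, Numer. Math. 145 (2020).

[8] M. Eigel, C. Miranda, A. Nouy, D. Sommer, Approximation and learning with compositional tensor trains, arXiv:2512.18059.

[9] D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, J. Comput. System Sci. 38 (1989).

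[10] M. Ben-Or, R. Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. 21 (1992).

[11] K. Bringmann, C. Ikenmeyer, J. Zuiddam, On algebraic branching programs of small width, J. ACM 65 (2018).

[12] R. Andrews, A. Wigderson, Constant-depth arithmetic circuits for linear algebra problems, Proc. FOCS (2024).

[13] E. Jeřábek, Root finding with threshold circuits, Theoret. Comput. Sci. 462 (2012).

[14] D. J. Newman, Rational approximation to |x|, Michigan Math. J. 11 (1964).

[15] R. P. Brent, The parallel evaluation of general arithmetic expressions, J. ACM 21 (1974).

[16] J. Nešetřil, P. Ossona de Mendez, Sparsity: Graphs, Structures, and Algorithms, Springer, 2012.

[17] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, S. Onn, An algorithmic theory of integer programming, arXiv:1904.01361.

[18] Q. Li, T. Lin, Z. Shen, Deep learning via dynamical systems: an approximation perspective, J. Eur. Math. Soc. 25 (2023).

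[19] L. N. Trefethen, Approximation Theory and Approximation Practice, SIAM, 2013.
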